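# BEST RATES OF RISK CONVERGENCE AT A FIXED PRIOR FOR EMPIRICAL BAYES BOOTSTRAP ESTIMATES IN A FAMILY OF RETRACTED DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

We take up the empirical Bayes (EB) problem of Nogami (1983). A known measurable function $f$ satisfies $0<m^{-1}\le f\le1$ on the real line. Its retraction to $[\theta,\theta+1)$ is the density
$$p_\theta(x)=q(\theta)f(x)1_{[\theta,\theta+1)}(x),\qquad q(\theta)^{-1}=\int_\theta^{\theta+1}f .$$
Thus $q$ is continuous and $1\le q\le m$. The pairs $(\theta_i,X_i)$ are iid, $\theta_i$ has an unknown prior $G$, and $X_i$ given $\theta_i$ has density $p_{\theta_i}$.

For any prior $H$ put $dQ_H=q\,dH$ and
$$w_H(x)=Q_H((x-1,x]),\qquad p_H=fw_H,\qquad \phi_H(x)=\frac1{w_H(x)}\int_{(x-1,x]}\theta\,dQ_H(\theta),$$
with $\phi_H(x)=x$ if $w_H(x)=0$. We call $(x-1,x]$ the *window* at $x$. Here $p_H$ is the density of the marginal law $P_H$, and $\phi_H$ is Bayes vs $H$ under squared error loss.

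An EB estimate $t_n(x)=t_n(X_1,\dots,X_n;x)$, $n\ge2$, is applied at $x=X_{n+1}$. Its risk exceeds the Bayes envelope $R=R(G)$ by
$$R(t_n,G)-R=E\int(t_n-\phi_G)^2p_G . \tag{1.1}$$
It is a *bootstrap* estimate if it is Bayes vs an estimate of $G$.

For $f\equiv1$, Fox (1978) obtained estimates for which (1.1) tends to zero. Nogami (1981, 1982) studied the compound problem for general $f$. Nogami (1983, Theorems 4.1 and 5.1) gave two bootstrap estimates with the rate $O((n^{-1}\log n)^{1/2})$ at a fixed prior on $[c,d]$. We know of no better published rate in this generality. That paper assumes A i), that $G$ has a bounded derivative, and A ii), that $\int\{G(y+1-\epsilon)-G(y+\epsilon)\}^{-1}dy$ is bounded for $0<\epsilon<1/3$. The range of this integral must be restricted, since its integrand is at least 1. Even when imposed only away from the two ends of the support, A ii) excludes a gap of length one in the support. We shall see that for compactly supported priors such gaps are the only obstacle to the rate $n^{-2/3}$.

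**Definition 1.1.** A *unit gap* of $G$ is a component $(y-1,y)$ of the complement of its support. For such a gap let
$$\omega(s)=\min\{G((y-1-s,y-1]),\ G([y,y+s])\},\qquad s>0 .$$
We call $G$ *regular* if its support is compact and, at each unit gap, the limit $\alpha=\lim_{s\downarrow0}\log\omega(s)/\log s$ exists in $[0,\infty]$.

Every compactly supported prior without a unit gap is regular, whether it is discrete, singular or absolutely continuous. So is every prior on an interval of length at most one, since a unit gap then lies between two atoms and $\alpha=0$.

Say that $\rho_n$ is the *best rate* on a class $\mathcal C$ of priors if the following holds for every positive sequence $r_n$: estimates with $R(t_n,G)-R=O(r_n)$ at each $G\in\mathcal C$ exist if and only if $\rho_n=O(r_n)$. As in Nogami's theorems, the constant in $O(r_n)$ may depend on $G$. We prove the following table.

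| | Class of priors | Best rate |
|---|---|---|
| (a) | all regular priors; or all priors on $[c,d]$, $0<d-c\le1$ | $n^{-2/3}$ |
| (b) | all priors on $[c,d]$, $d-c>1$; or all with a finite $k$-th absolute moment, $k>2$ | $n^{-1/2}$ |
| (c) | all priors with a finite second moment | $(n^{-1}\log n)^{1/2}$ |
| (d) | all priors with a finite $k$-th absolute moment, $0<k<2$ | $n^{-k/(k+2)}$ |

One bootstrap estimate $\hat\phi_n$ attains all four rates. It uses neither $c,d,k$ nor any smoothness of $f$; we make no claim about its computational cost. The maximum likelihood bootstrap estimate $\tilde\phi_n$ attains $n^{-2/3}$ when the support is compact and has no unit gap.

Several of our tools come from other models. The excess risk was bounded by a Hellinger distance by Jiang and Zhang (2009) and Chen and Wu (2026) in the normal case, and by Jana, Polyanskiy and Wu (2022) for minimum distance estimates in the Poisson case. Shen and Wu (2022) treat Poisson priors under moment conditions. Jana, Polyanskiy, Teh and Wu (2023) exploit the monotonicity of Bayes rules, and Polyanskiy and Wu (2021) obtain minimax lower bounds by Assouad's method. For $f\equiv1$ and smooth priors on a unit interval, the cube root rate for estimating $G$ itself is known; see Groeneboom and Jongbloed (2025). That rate does not by itself control (1.1), because the denominator of $\phi_G$ may approach zero.

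Section 2 bounds the excess risk of an arbitrary bootstrap estimate. Section 3 defines $\tilde\phi_n$ and $\hat\phi_n$, and Sections 4 and 5 give their rates. Section 6 contains the lower bounds. We write $C$ and $\kappa$ for positive constants that may change from line to line. They may depend on $m$ and $G$, but not on $n$, $H$ or the sample.

## 2. Upper Bounds for $R(\phi_H,G)-R$.

Fix two priors $G$ and $H$, and write
$$w=w_G,\quad u=w_H,\quad \psi=\phi_H-\phi_G,\quad a(x)=x-\phi_H(x),\quad D(H,G)=\int\psi^2p_G .$$
Then $|\psi|\le1$, $0\le a\le1$ and $D(H,G)\le\int w\psi^2$. Let $\Delta(x)$ be $(Q_H-Q_G)((-\infty,x])$ plus a constant, which we are free to choose. Then
$$\Delta(x)-\Delta(x-1)=u(x)-w(x).$$
As in Nogami (1983), we invert this relation by telescoping.

We shall obtain two bounds. Lemma 2.2 holds for every $G$. Theorem 2.1 requires compact support, and its main ingredient is Lemma 2.4, which deals with the places where $w$ is small.

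**Lemma 2.1.** *The function $\phi_H$ is nondecreasing, and*
$$w(x)\psi(x)=a(x)\Delta(x)+(1-a(x))\Delta(x-1)-\int_{x-1}^x\Delta . \tag{2.1}$$
*Hence, with $x^*$ equal to either $x$ or $x-1$,*
$$w(x)|\psi(x)|\le|u-w|(x)+|\Delta(x^*)|+\int_{x-1}^x|\Delta| . \tag{2.2}$$

**Proof.** Let $x<x'$. Moving the window from $x$ to $x'$ adds mass on the right and removes mass on the left. So its mean does not decrease if both windows carry mass. If $u(x')=0$, then $\phi_H(x)\le x<\phi_H(x')$. If $u(x)=0<u(x')$, all the mass of the second window lies to the right of $x=\phi_H(x)$.

The integral of $\theta-\phi_H(x)$ over the window with respect to $Q_H-Q_G$ equals $w(x)\psi(x)$. Write $\theta-\phi_H(x)=a(x)-(x-\theta)$. By Fubini's theorem the integral of $x-\theta$ is $\int_{x-1}^x\Delta-\Delta(x-1)$. This gives (2.1). ∎

Let $W_H$ be the measure with density $w_H$, and let $T_j=1-P_G([-j,j))$, so that $T_0=1$. For integers $j\ge0$ and $0\le s\le1$ put
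$$E^+_{j,s}=\{x\ge j:\ x-\lfloor x\rfloor<s\},\qquad E^-_{j,s}=\{x<-j:\ x-\lfloor x\rfloor<s\}.$$
For a finite signed measure $\mu$ let $\|\mu\|_j=\sup_s|\mu(E^+_{j,s})|+\sup_s|\mu(E^-_{j,s})|$.

**Lemma 2.2.** *For all $G$, $H$ and integers $L\ge0$,*
$$D(H,G)\le19\sum_{j=0}^L\|W_H-W_G\|_j+T_L .$$

**Proof.** Let $\mu=W_H-W_G$ and choose $\Delta(+\infty)=0$. Then $\Delta(x)=-\sum_{r\ge1}(u-w)(x+r)$, so
$$k_j:=\sup_s\Big|\int_{j-1}^{j-1+s}\Delta\Big|=\sup_s|\mu(E^+_{j,s})| .$$
On $[j,j+1]$, monotonicity shows that $\psi$ has total variation at most 4 and $a$ at most 3. Thus $\psi a$ and $\psi(1-a)$ are bounded by 1 and have variation at most 7. Multiplying (2.1) by $\psi$ and integrating the first two terms by parts gives
$$\int_j^{j+1}w\psi^2\le8k_{j+1}+8k_j+(2k_j+k_{j+1}).$$
Sum this over $0\le j<L$.

On $[-L,0)$ choose $\Delta(-\infty)=0$. Then $\int_{-j-1}^{-j-1+s}\Delta=\mu(E^-_{j,s})$, and the same argument applies. The complement of $[-L,L)$ contributes at most $T_L$ to $D(H,G)$. ∎

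For the rest of this section $G$ is concentrated on $[c,d]$, while $H$ remains arbitrary. Fix an integer $l\ge0$ with $U=[-2^l,2^l)\supset[c-3,d+3]$, and put
$$\xi=|\sqrt u-\sqrt w|,\qquad h^2=\int_U\xi^2,\qquad N_y=[y-\tfrac14,y+\tfrac14].$$
We have $h\le C$, $|u-w|\le2\sqrt m\,\xi$ and $|u-w|\le2\sqrt w\,\xi+\xi^2$. For nonnegative $b_0,b_1,b_2,b_3$ we shall also use
$$w|\psi|\le\sqrt w\,b_0+\sum_{i=1}^3b_i\quad\Longrightarrow\quad w\psi^2\le16\Big\{b_0^2+\sum_{i=1}^3\Big(b_i\wedge\frac{b_i^2}w\Big)\Big\}. \tag{2.3}$$
This follows on bounding the sum by four times its largest term, since $w\psi^2=(w|\psi|)^2/w\le w|\psi|$ when $w>0$. Where $w=0$ we read $b_i\wedge(b_i^2/w)$ as $b_i$.

**Lemma 2.3.** *There are $z_0\in(c-1,c)$ and a choice of the constant in $\Delta$ such that*
$$|\Delta|\le h^2\ \text{ on }[z_0-2,z_0],\qquad \int_{c-2}^{d+2}\Delta^2\le Ch^2 .$$

**Proof.** Since $w=0$ to the left of $c$, we have $\int_{c-2}^cu\le h^2$. Hence some $z_0\in(c-1,c)$ satisfies $Q_H((z_0-2,z_0])=u(z_0)+u(z_0-1)\le h^2$. Choosing $\Delta(z_0)=0$ gives the first assertion. For $z_0<x\le d+2$, telescoping gives
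$$|\Delta(x)|\le h^2+\sum_{r\ge0:\ x-r>z_0}|u-w|(x-r).$$
The number of terms is bounded and $\int_U(u-w)^2\le4mh^2$, which gives the second assertion. ∎

If $G((y-1,y))=0$, then
$$w(y+s)=Q_G([y,y+s])\quad(0\le s<1),\qquad w(y-s)=Q_G((y-1-s,y-1])\quad(0<s<1). \tag{2.4}$$
Both are nondecreasing in $s$.

**Lemma 2.4.** *Let $y\in[c,d+1]$ and $G((y-1,y))=0$. For any $z\in N_y$, with $\beta=u(z)+w(z)$,*
$$\int_{N_y}w\psi^2\le C\Big\{h^2+\int_{N_y}\Big(\beta\wedge\frac{\beta^2}w\Big)\Big\}.$$

**Proof.** For this proof choose $\Delta(z)=0$, so that $|\Delta|\le\beta$ on $[z-1,z]$. Let $x\in N_y$, and let $J$ be the interval between $x$ and $z$. One of $x,x-1$ lies in $[z-1,z]$. The part of $[x-1,x]$ outside $[z-1,z]$ is carried into it by a unit shift. Hence (2.2) gives
$$w(x)|\psi(x)|\le|u-w|(x)+2\beta+\int_J|u-w| .$$
By (2.4), $w\le w(x)\vee w(z)$ on $J$. Therefore
$$\int_J|u-w|\le2h\big(\sqrt{w(x)}+\sqrt\beta\big)+h^2\le2h\sqrt{w(x)}+\beta+2h^2 .$$
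So $w|\psi|\le2\sqrt w(\xi+h)+\xi^2+2h^2+3\beta$ on $N_y$. Apply (2.3) and integrate. ∎

**Theorem 2.1.** *Let $G$ be concentrated on $[c,d]$, and let $Y$ be the finite set of right endpoints of its unit gaps. For every prior $H$,*
$$D(H,G)\le Ch^2+\sum_{y\in Y}\int_{N_y}w\psi^2 . \tag{2.5}$$
*In particular, if $G$ has no unit gap, then for every prior $H$*
$$D(H,G)\le C\int(\sqrt{p_H}-\sqrt{p_G})^2 . \tag{2.6}$$

**Proof.** The function $w$ vanishes outside $[c,d+1]$. By compactness it suffices to give each $y\in[c,d+1]\setminus Y$ a neighbourhood, independent of $H$, on which $\int w\psi^2\le Ch^2$.

If $G((y-1,y))>0$, some compact subinterval of $(y-1,y)$ has positive mass. Then $w\ge\kappa$ near $y$, and (2.2) with Lemma 2.3 gives the bound.

If $G((y-1,y))=0$, one of $y-1,y$ lies outside the support, because $y\notin Y$. By (2.4), $w$ vanishes on an interval $I\subset N_y$ of positive length. Some $z\in I$ has $u(z)\le h^2/|I|$, and Lemma 2.4 applies with $\beta\le h^2/|I|$.

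Finally, (2.6) follows from $f\ge m^{-1}$. ∎

## 3. EB Bootstrap Estimates $\tilde\phi_n$ and $\hat\phi_n$.

We construct two estimates of $G$ and take the Bayes rule vs each. Let $\mathcal H$ be the countable set of priors having finitely many atoms, with rational locations and masses. Fix an enumeration of it.

The first estimate is an approximate form of the maximum likelihood estimate of Kiefer and Wolfowitz (1956). Let $\tilde G_n$ be any measurably chosen prior on $[\min X_i-1,\max X_i]$ such that
$$\prod_{i=1}^np_{\tilde G_n}(X_i)\ge\tfrac12\sup_H\prod_{i=1}^np_H(X_i), \tag{3.1}$$
and put $\tilde\phi_n=\phi_{\tilde G_n}$. One may take the first such member of $\mathcal H$. It exists because $\theta\mapsto p_\theta(X_i)$ is bounded, left continuous, and zero outside $(X_i-1,X_i]$.

The second estimate minimizes a sum of two distances, one suited to Lemma 2.2 and one to Theorem 2.1. Let $P_n$ be the empirical measure of $X_1,\dots,X_n$. Put $dW_n=f^{-1}dP_n$, which is unbiased for $W_G$, and $\hat T_L=1-P_n([-L,L))$. Define
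$$A_n(H)=\inf_{L\ge0}\Big\{\sum_{j=0}^L\|W_H-W_n\|_j+\hat T_L\Big\}.$$

A *dyadic partition* $\pi$ is obtained from an interval $[-2^l,2^l)$, with $l\ge0$ any integer, by finitely many bisections of cells. If it has $K$ cells, put $|\pi|=K+l$. There are at most $4^K$ such partitions for given $K$ and $l$, since they correspond to binary trees with $K$ leaves. Define
$$h_\pi^2(\mu,\mu')=\sum_{I\in\pi}\big(\sqrt{\mu(I)}-\sqrt{\mu'(I)}\big)^2,\qquad B_n(H)=\sup_\pi\frac{n\,h_\pi^2(W_H,W_n)}{|\pi|+\log n}.$$
Let $M_n=A_n+n^{-1/2}B_n$. Let $\hat G_n$ be the first $H\in\mathcal H$ with $M_n(H)\le\inf_{\mathcal H}M_n+n^{-1/2}$, and put $\hat\phi_n=\phi_{\hat G_n}$.

For every prior $G$ we have
$$M_n(\hat G_n)\le M_n(G)+n^{-1/2}. \tag{3.2}$$
To see this, take $H_i\in\mathcal H$ converging weakly to $G$. Then $w_{H_i}\to w_G$ almost everywhere, and $\int w_{H_i}=\int q\,dH_i\to\int w_G$. So $w_{H_i}\to w_G$ in $L^1$. Along this sequence $A_n$ is upper semicontinuous, being an infimum of continuous functionals. Also $B_n$ is continuous, because $h_\pi$ is a pseudometric with $h_\pi^2(W_{H_i},W_G)\le\int|w_{H_i}-w_G|$ for all $\pi$. Hence $\inf_{\mathcal H}M_n\le M_n(G)$.

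## 4. A Rate $O(n^{-2/3})$ for $R(\tilde\phi_n,G)-R$.

In view of (2.6), only a Hellinger rate is needed. We get it from a variation bound, which is used again in Section 5, and a known likelihood ratio inequality.

**Lemma 4.1.** *For every prior $H$, the total variation of $\sqrt{w_H}$ on any interval $[j,j+1]$ is at most $2\sqrt m$.*

**Proof.** On this interval $\sqrt{w_H(x)}$ is the Euclidean norm of the vector with coordinates $Q_H((x-1,j])^{1/2}$ and $Q_H((j,x])^{1/2}$. Both are monotone in $x$ with values in $[0,\sqrt m]$. ∎

**Lemma 4.2.** (Wong and Shen (1995, Theorem 1)) *There are positive constants $c_1,\dots,c_4$ with the following property. Let $X_1,\dots,X_n$ be iid with density $p_0$. Let $\mathcal F$ be a class of densities, and let $\mathcal E(s)$ be the logarithm of the least number of $L^2$ brackets of size $s$ covering $\{\sqrt p:p\in\mathcal F\}$. If*
$$\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}\mathcal E(s/c_3)^{1/2}ds\le c_4\sqrt n\,\epsilon^2,$$
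*then, in outer probability,*
$$P\Big\{\sup_{p\in\mathcal F,\ \|\sqrt p-\sqrt{p_0}\|_2\ge\epsilon}\ \prod_{i=1}^n\frac{p(X_i)}{p_0(X_i)}\ge e^{-c_1n\epsilon^2}\Big\}\le4e^{-c_2n\epsilon^2}.$$

**Theorem 4.1.** *If $m^{-1}\le f\le1$, and $G$ has compact support and no unit gap, then*
$$R(\tilde\phi_n,G)-R=O(n^{-2/3}).$$

**Proof.** Let $G$ be concentrated on $[c,d]$. Almost surely $p_{\tilde G_n}$ belongs to $\mathcal F=\{p_H:H([c-1,d+1])=1\}$. For these $H$, the function $\sqrt{w_H}$ vanishes outside $[c-1,d+2]$. On that interval, by Lemma 4.1, it is a difference of two uniformly bounded monotone functions.

Monotone functions with values in $[0,1]$ have $L^2$ bracketing entropy at most $C/s$ under any probability measure (van der Vaart and Wellner (1996), Theorem 2.7.5). Taking differences of brackets and multiplying by $\sqrt f\le1$, we get $\mathcal E(s)\le C/s$.

Hence, for a large enough $C$ and all $\epsilon\ge Cn^{-1/3}$, Lemma 4.2 applies and $e^{-c_1n\epsilon^2}\le\frac12$. By (3.1), for these $\epsilon$,
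$$P\{\|\sqrt{p_{\tilde G_n}}-\sqrt{p_G}\|_2\ge\epsilon\}\le4e^{-c_2n\epsilon^2}.$$
Integration gives $E\|\sqrt{p_{\tilde G_n}}-\sqrt{p_G}\|_2^2\le Cn^{-2/3}$. Now apply (2.6) and (1.1). ∎

## 5. Rates for $R(\hat\phi_n,G)-R$.

Lemmas 5.1 and 5.2 bound the right side of (3.2). Lemma 5.3 turns this into a global and a local Hellinger bound. The local bound is used in Lemma 5.4 to handle the unit gaps of a regular prior. Put
$$\tau_n(G)=\inf_{L\ge0}\Big\{n^{-1/2}\sum_{j=0}^L\sqrt{T_j}+T_L\Big\}\ \ge\ n^{-1/2}.$$

**Lemma 5.1.** *For every $G$, $\{EA_n(G)^2\}^{1/2}\le9m\,\tau_n(G)$ and $E\sup_L|\hat T_L-T_L|\le4n^{-1/2}$.*

**Proof.** Let $F$ range over a countable family of subsets of a set $F_0$, totally ordered by inclusion, and let $g$ be bounded. Then
$$\Big\{E\sup_F\Big|\int_Fg\,d(P_n-P_G)\Big|^2\Big\}^{1/2}\le4\|g\|_\infty\sqrt{P_G(F_0)/n}. \tag{5.1}$$
Indeed, symmetrization with independent random signs costs a factor 2. Given the sample, the symmetrized sums are partial sums in a suitable order of the observations, and Doob's inequality costs another factor 2.

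Apply (5.1) with $g=1/f$ to the sets $E^\pm_{j,s}$; rational $s$ suffice by left continuity. This gives $\{E\|W_n-W_G\|_j^2\}^{1/2}\le8m\sqrt{T_j/n}$. Also $\{E\hat T_L^2\}^{1/2}\le T_L+n^{-1/2}$, so Minkowski's inequality gives the first bound. The second is (5.1) with $g=1$. ∎

**Lemma 5.2.** *For every $G$, $EB_n(G)^2\le C$, where $C$ depends only on $m$.*

**Proof.** First replace the sample by a Poisson process with intensity $nP_G$. For a cell $I$, let $S$ be the sum of $1/(mf(X))$ over the points $X\in I$, and let $\nu=ES=nW_G(I)/m$. The summands lie in $[0,1]$, so convexity gives $Ee^{tS}\le\exp\{\nu(e^t-1)\}$ for all real $t$.

For $\nu>0$, the Chernoff exponent at a level $s$, in either tail, is therefore at least
$$s\log(s/\nu)-s+\nu\ge(\sqrt s-\sqrt\nu)^2 .$$
Thus $P\{(\sqrt S-\sqrt\nu)^2\ge v\}\le2e^{-v}$ and $E\exp\{(\sqrt S-\sqrt\nu)^2/2\}\le3$. The last bound is trivial if $\nu=0$.

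Different cells are independent, and the process has exactly $n$ points with probability at least $(e\sqrt n)^{-1}$. Conditioning on this event, we obtain for the original sample and any partition with $K$ cells
$$E\exp\{nh_\pi^2(W_G,W_n)/(2m)\}\le e\sqrt n\,3^K .$$
Hence, for $v\ge3$,
$$P\{B_n(G)>2mv\}\le\sum_{l\ge0}\sum_{K\ge1}e\sqrt n\,12^Ke^{-v(K+l+\log n)}\le Ce^{-v}. \qquad∎$$

In the next two lemmas $G$ is concentrated on $[c,d]$, and the notation of Section 2 is used with $H=\hat G_n$. Let $Z=1+B_n(G)+B_n(\hat G_n)$. By (3.2),
$$B_n(\hat G_n)\le\sqrt nA_n(G)+B_n(G)+1 .$$
Since $\tau_n(G)\le Cn^{-1/2}$ here, Lemmas 5.1 and 5.2 give
$$EZ^2\le C. \tag{5.2}$$

A *dyadic interval* is an interval $[i2^{-j},(i+1)2^{-j})$ with integers $i$ and $j\ge0$. Every open interval of length $s\le1$ contains one of length at least $s/4$.

**Lemma 5.3.** *We have $h^2\le CZn^{-2/3}$. Moreover, for every dyadic interval $I\subset U$ with $|I|\ge1/(4n)$,*
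$$\big(\sqrt{W_H(I)}-\sqrt{W_G(I)}\big)^2\le\lambda:=CZn^{-1}\log n . \tag{5.3}$$

**Proof.** By the triangle inequality, every dyadic partition satisfies
$$h_\pi^2(W_H,W_G)\le2Z(|\pi|+\log n)/n . \tag{5.4}$$
Each $I$ in (5.3) is a cell of a partition with $|\pi|\le C\log n$. This proves (5.3).

For the first assertion we use the adaptive bisection of Birman and Solomjak (1967). Let $V(I)$ be the sum of the variations of $\sqrt u$ and $\sqrt w$ on $I$. By Lemma 4.1, $V(U)\le C$. Starting from $U$, bisect a cell $I$ whenever $|I|V(I)^2>1/n$.

The number of cells of length $t$ that are bisected is at most $\min\{|U|/t,\ V(U)\sqrt{nt}\}$. Sum this over dyadic $t$, separately above and below $n^{-1/3}$. We find that the process ends in a partition $\pi$ with $K\le Cn^{1/3}$ cells.

Let $\bar u,\bar w$ be the cellwise averages of $u,w$. On a cell $I$, both $|\sqrt u-\sqrt{\bar u}|$ and $|\sqrt w-\sqrt{\bar w}|$ are at most $V(I)$. Also $\int_U(\sqrt{\bar u}-\sqrt{\bar w})^2=h_\pi^2(W_H,W_G)$. Therefore $h\le h_\pi(W_H,W_G)+2\sqrt{K/n}$, and (5.4) finishes the proof. ∎

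**Lemma 5.4.** *If $(y-1,y)$ is a unit gap at which the limit $\alpha$ of Definition 1.1 exists, then*
$$E\int_{N_y}w\psi^2=O(n^{-2/3}).$$

**Proof.** By (2.4), $w(y\pm s)\ge\omega(s)$ for $0<s\le1/4$. We may take $n$ large.

*Case $\alpha<3/4$.* Here $\omega(s)\ge\kappa s^{3/4}$ on $(0,1/4]$. Normalize $\Delta$ as in Lemma 2.3.

Let $I\subset(y-1,y)$ be dyadic with $|I|\ge1/(4n)$. A bounded number of unit shifts to the left takes $I$ into $[z_0-2,z_0]$. Each translate $I'$ met on the way is dyadic and lies in $U$, so (5.3) gives $|W_H(I')-W_G(I')|\le2\sqrt{m\lambda|I|}$. Telescoping yields
$$\Big|\frac1{|I|}\int_I\Delta\Big|\le h^2+C\sqrt{\lambda/|I|}. \tag{5.5}$$

Let $x=y\pm s$ with $1/n\le s\le1/4$, and let $x^*$ be whichever of $x,x-1$ lies in the gap. On each side of $x^*$ the gap contains a dyadic interval of length at least $s/4$. Since $Q_G$ has no mass in the gap, $\Delta$ is nondecreasing there. Thus $\Delta(x^*)$ lies between the averages of $\Delta$ over these two intervals. By (2.2), (5.5) and Lemma 2.3, at $x$ we have
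$$w|\psi|\le2\sqrt w\,\xi+\xi^2+Ch+C\sqrt{\lambda/s}.$$
Then (2.3) gives
$$w\psi^2\le C\big\{\xi^2+h^2s^{-3/4}+\big(\sqrt{\lambda/s}\wedge\lambda s^{-7/4}\big)\big\}.$$
Integrate, splitting the last term at $s=n^{-2/5}$. The range $s<1/n$ contributes at most $2m/n$. Hence
$$\int_{N_y}w\psi^2\le C\big(n^{-1}+h^2+\sqrt\lambda\,n^{-1/5}+\lambda n^{3/10}\big)\le CZ\big(n^{-2/3}+n^{-7/10}\log n\big),$$
and (5.2) settles this case.

*Case $\alpha\ge3/4$.* Put $\gamma=\alpha$ if $\alpha\le2$, and otherwise fix a finite $\gamma\in(2,\alpha)$. Let $r=n^{-1/(1+\gamma)}$, so that $(nr)^{-1}=r^\gamma$.

By (2.4), $w\le m\omega(r)$ on one of the intervals $(y-r,y)$ and $(y,y+r)$. Take in it a dyadic $I$ with $|I|\ge r/4$. By (5.3), $W_H(I)\le2W_G(I)+2\lambda$. Hence some $z\in I$ has
$$\beta=u(z)+w(z)\le3m\omega(r)+8\lambda/r\le Zr^\gamma n^{o(1)},$$
where the $o(1)$ is nonrandom. By Lemmas 2.4 and 5.3 it remains to bound $\Gamma=\int_{N_y}\beta\wedge(\beta^2/w)$.

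If $\alpha>2$, then $\Gamma\le\beta\le Zn^{-\gamma/(1+\gamma)+o(1)}$, and $\gamma/(1+\gamma)>2/3$.

If $3/4\le\alpha\le2$, then $\omega(s)\ge s^\alpha n^{-o(1)}$ uniformly on $[r,1/4]$, so
$$\Gamma\le2r\beta+2\beta^2\int_r^{1/4}\frac{ds}{\omega(s)}\le Z^2n^{o(1)}(r^{1+\alpha}+r^{2\alpha})\le Z^2n^{-6/7+o(1)}.$$
In both situations (5.2) gives $E\Gamma=o(n^{-2/3})$. ∎

**Theorem 5.1.** *Let $m^{-1}\le f\le1$.*

(i) *For every regular prior $G$,*
$$R(\hat\phi_n,G)-R=O(n^{-2/3}).$$

(ii) *For every prior $G$, $R(\hat\phi_n,G)-R\le C\tau_n(G)$, where $C$ depends only on $m$.*

(iii) *If $\int|\theta|^kdG\le M$, then, with $C$ depending only on $m$, $k$ and $M$,*
$$R(\hat\phi_n,G)-R\le C\rho_{n,k},\qquad \rho_{n,k}=\begin{cases}n^{-1/2},&k>2,\\(n^{-1}\log n)^{1/2},&k=2,\\ n^{-k/(k+2)},&0<k<2.\end{cases}$$

**Proof.** Part (i) follows from (2.5), (5.2) and Lemmas 5.3 and 5.4.

For (ii), take any cutoffs $L_1$ and $L_2$ in the definitions of $A_n(\hat G_n)$ and $A_n(G)$. Apply Lemma 2.2 with $L=L_1\wedge L_2$, use the triangle inequality, and take the infimum over $L_1,L_2$. This gives
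$$D(\hat G_n,G)\le19\{A_n(\hat G_n)+A_n(G)\}+\sup_L|\hat T_L-T_L| .$$
By (3.2), $A_n(\hat G_n)\le A_n(G)+n^{-1/2}(B_n(G)+1)$. Lemmas 5.1 and 5.2 now give (ii).

For (iii), note that $T_j\le G\{|\theta|\ge j-1\}\le C(1+j)^{-k}$. If $k>2$, let $L\to\infty$ in $\tau_n(G)$. If $k\le2$, take $L=\lceil n^{1/(k+2)}\rceil$, which gives the bound at once for $k<2$. For $k=2$ we also have $\sum(1+j)T_j\le C$, so the Cauchy–Schwarz inequality gives $\sum_{j\le L}\sqrt{T_j}\le C\sqrt{\log n}$. ∎

## 6. Lower Bounds for $R(t_n,G)-R$.

A minimax lower bound lets the prior vary with $n$, so it does not settle the rate at a fixed prior. For this distinction in regression, see Antos, Györfi and Kohler (2000). Lemma 6.1 uses the category argument of the uniform boundedness principle to reduce our problem to minimax bounds on small open sets. Lemma 6.2 is a form of Assouad's lemma. Lemmas 6.3, 6.4 and 6.5 supply the constructions.

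Let $\mathcal X$ be a nonempty metric space of priors in which Baire's theorem holds and convergence implies convergence in total variation. Call $\mathcal X$ *hard at rate* $\rho_n$ if every nonempty open $\mathcal O\subset\mathcal X$ satisfies
$$\liminf_n\ \rho_n^{-1}\inf_{t_n}\sup_{G\in\mathcal O}\{R(t_n,G)-R(G)\}>0 .$$

**Lemma 6.1.** *If $\mathcal X$ is hard at rate $\rho_n$, and $R(t_n,G)-R(G)=O(r_n)$ at each $G\in\mathcal X$, then $\rho_n=O(r_n)$.*

**Proof.** Truncating $t_n(x)$ to $[x-1,x]$ does not increase the risk, so we may assume that the loss is at most 1. Then $R(t_n,G)$ is the integral of a fixed $[0,1]$-valued function with respect to $G^{n+1}$, and is continuous in total variation. So is $R(G)$, which is an infimum of integrals of $[0,1]$-valued functions with respect to $G$.

The sets $\{G:R(t_n,G)-R(G)\le Kr_n\text{ for all }n\}$, $K=1,2,\dots$, are therefore closed, and they cover $\mathcal X$. One of them contains a nonempty open set. Hardness gives $\kappa\rho_n\le Kr_n$ for large $n$. ∎

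It is convenient to perturb $Q_G$ and normalize afterwards. Given finite measures $Q_\sigma$, $\sigma\in\{0,1\}^N$, put
$$w_\sigma(x)=Q_\sigma((x-1,x]),\qquad z_\sigma=\int q^{-1}dQ_\sigma=\int fw_\sigma,\qquad dG_\sigma=(z_\sigma q)^{-1}dQ_\sigma .$$
The prior $G_\sigma$ has marginal density $fw_\sigma/z_\sigma$. Its Bayes estimate $\phi_\sigma$ is the mean of $Q_\sigma$ over the window. The proof of (2.1) did not use normalization, so (2.1) applies to these measures.

**Lemma 6.2.** *Suppose $\frac12\le z_\sigma\le2$ for all $\sigma$, and let $I_1,\dots,I_N$ be disjoint intervals. Suppose that, whenever $\sigma$ and $\sigma'$ differ only in coordinate $i$,*
$$\int(\sqrt{w_\sigma}-\sqrt{w_{\sigma'}})^2\le\frac1{32n},\qquad\int_{I_i}(\phi_\sigma-\phi_{\sigma'})^2(w_\sigma\wedge w_{\sigma'})\ge\gamma_i . \tag{6.1}$$
*Then every $t_n$ satisfies $\max_\sigma\{R(t_n,G_\sigma)-R(G_\sigma)\}\ge\sum_i\gamma_i/(16m)$.*

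**Proof.** For nonzero $F,F'\in L^2$ we have $\big\|F/\|F\|-F'/\|F'\|\big\|\le2\|F-F'\|/\|F\|$. So the square roots of two neighbouring marginal densities have squared $L^2$ distance at most $1/(4n)$. For their $n$-fold products the squared distance is at most $1/4$. Hence the minimum of the two product densities has integral at least $1/2$.

Each marginal density is at least $w_\sigma/(2m)$. For every function $t$, therefore,
$$\int_{I_i}(t-\phi_\sigma)^2p_{G_\sigma}+\int_{I_i}(t-\phi_{\sigma'})^2p_{G_{\sigma'}}\ge\frac{\gamma_i}{4m}.$$
So the contributions of $I_i$ to (1.1) under $G_\sigma$ and $G_{\sigma'}$ add up to at least $\gamma_i/(8m)$. Average over $\sigma$ and sum over $i$. ∎

In the next three proofs, $\eta>0$ is first chosen small, depending on $\mathcal O$, and $n$ is then taken large. Constants may depend on $\mathcal O$ but not on $\eta$.

**Lemma 6.3.** *Let $c<d$. The priors on $[c,d]$ with a positive continuous density, under the uniform distance between densities, form a space hard at rate $n^{-2/3}$.*

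**Proof.** This space is an open subset of a complete metric space, so Baire's theorem holds. Take a density $g$ in $\mathcal O$. Put $\ell=\min(d-c,1)/4$, $J=[c+\ell,c+2\ell]$ and $v=n^{-1/3}$. Choose $N=\lfloor\ell/v\rfloor$ disjoint intervals $I_i=[y_i,y_i+v)$ in $J$.

Fix a nonzero $C^1$ function $b$ vanishing outside $(0,1)$, and put $b_i(x)=\eta v\,b((x-y_i)/v)$. Let $Q_\sigma$ have density $qg+\sum\sigma_ib_i'$. Then
$$z_\sigma=1+\sum_i\sigma_i\int f(x)\{b_i(x)-b_i(x-1)\}dx=1+O(v).$$
So the density of $G_\sigma$ is uniformly within $C(\eta+v)$ of $g$. Thus $G_\sigma\in\mathcal O$, and the density of $Q_\sigma$ lies between $\kappa$ and $C$ on $[c,d]$.

Windows at points of $J$ contain $[c,c+\ell]$, and windows at points of $J+1$ contain $(c+2\ell,c+3\ell]$. Therefore $w_\sigma\ge\kappa$ on $J\cup(J+1)$, and $x-\phi_\sigma(x)\ge\kappa$ on $J$.

For neighbours in coordinate $i$ we may take $\Delta=\pm b_i$. The first integral in (6.1) is then at most $C\eta^2v^3\le1/(32n)$. On $I_i$, (2.1) gives
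$$w_\sigma|\phi_\sigma-\phi_{\sigma'}|\ge\kappa|b_i|-C\eta v^2 .$$
So we may take $\gamma_i=\kappa\eta^2v^3$, and $\sum\gamma_i\ge\kappa\eta^2n^{-2/3}$. ∎

The next construction has a unit gap whose position the sample cannot determine. On the two sides of the point where the window coincides with the gap, the Bayes estimate differs by at least one.

**Lemma 6.4.** *Let $d-c>1$, $\ell=\min(d-c-1,1)/3$, $J=[c+\ell,c+2\ell]$ and $B=2/(d-c-1)$. Consider the priors on $[c,d]$ with a density $g\le B$ that vanishes a.e. on $(y,y+1)$ for some $y\in J$. Under the $L^1$ distance they form a space hard at rate $n^{-1/2}$.*

**Proof.** The space is closed in $L^1$, since $J$ is compact. It contains the uniform density on $[c,d]\setminus(y,y+1)$, whose height is $B/2$.

Take a member of $\mathcal O$. Mix it with a little of the corresponding uniform density, delete the mass on a short interval adjoining $(y,y+1)$, and renormalize. This yields $g\in\mathcal O$ and points $y'<y''$ of $J$ such that $g=0$ on $(y',y''+1)$ and $g\ge\kappa$ on the rest of $[c,d]$.

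Fix $y'<y_0<y_1<y''$, and put $v=n^{-1/2}$ and $N=1$. For $\sigma=0,1$ let $Q_\sigma$ have density
$$qg+\eta1_{[y_\sigma-v,\,y_\sigma]}+\eta1_{[y_\sigma+1,\,y_\sigma+1+v]} .$$
Then $1\le z_\sigma\le1+2\eta v$. For $\eta\le B$ and large $n$, the density of $G_\sigma$ is at most $B$ and vanishes on $(y_\sigma,y_\sigma+1)$. So $G_\sigma\in\mathcal O$.

The two added pieces contribute to $w_\sigma$ a function with values in $[0,\eta v]$. It vanishes outside $[y_\sigma-v,y_\sigma+2+v]$. On $[y_\sigma,y_\sigma+2]$ it equals $\eta v$, except within distance $v$ of $y_\sigma+1$. Hence $w_0$ and $w_1$ differ, by at most $\eta v$, only on $J\cup(J+2)$ and on two intervals of length $2v$.

Windows at points of $J$ contain $[c,c+\ell]$, and those at points of $J+2$ contain $(c+1+2\ell,c+1+3\ell]$. So $w_\sigma\ge\kappa$ on $J\cup(J+2)$, and
$$\int(\sqrt{w_0}-\sqrt{w_1})^2\le C\eta^2v^2+4\eta v^2\le\frac1{32n}.$$

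Let $x\in I_1=[y_0+1+v,\,y_1+1-v]$. Under $Q_0$ the only mass in the window is the piece $[y_0+1,y_0+1+v]$. Under $Q_1$ it is the piece $[y_1-v,y_1]$. Hence $w_0=w_1=\eta v$ and $\phi_0-\phi_1\ge1-\ell\ge2/3$ on $I_1$. We may take $\gamma_1=\kappa\eta n^{-1/2}$. ∎

**Lemma 6.5.** *Let $0<k\le2$. The priors with a finite $k$-th absolute moment, under the distance $\int(1+|\theta|^k)\,d|G-G'|$, form a space hard at rate $\rho_{n,k}$.*

**Proof.** The space is complete, and $\mathcal O$ contains a compactly supported prior $G^*$. Let $\delta_x$ be the unit mass at $x$. For an integer $L\ge2$, positive numbers with $L\epsilon\le\nu$, and $s\in\{0,1\}$, put
$$\Lambda_s(L,\nu,\epsilon)=\nu(\delta_L+\delta_{2L})+\epsilon\sum_{j=L}^{2L-1}\delta_{j+s/2}.$$
Then $\int(1+|\theta|^k)d\Lambda_s\le C\nu L^k$. As a function of $x$, the mass of the window is
$$\nu1_{[L,L+1)\cup[2L,2L+1)}+\epsilon1_{[L+s/2,\,2L+s/2)} .$$
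Changing $s$ alters this by $\epsilon$ on a set of length one, where it is at least $\nu$. On $[L+1,2L)$ the window contains a single atom, of mass $\epsilon$, whose position changes by $1/2$.

Take $Q_\sigma=Q_{G^*}+\sum_i\Lambda_{\sigma_i}(L_i,\nu_i,\epsilon_i)$, with the intervals $[L_i,2L_i+1)$ disjoint from each other and from the support of $w_{G^*}$. The first integral in (6.1) is then at most $\epsilon_i^2/(4\nu_i)$. With $I_i=[L_i+1,2L_i)$ we may take $\gamma_i=\epsilon_i(L_i-1)/4$. If $\sum\nu_iL_i^k=\eta$ is small, then $1\le z_\sigma\le1+C\eta$ and all $G_\sigma$ lie in $\mathcal O$.

For $k<2$ use one block, with
$$L=\lceil n^{1/(k+2)}\rceil,\qquad\nu=\eta L^{-k},\qquad\epsilon=\nu/L .$$
Then $\epsilon^2/\nu\le\eta/n$ and $\gamma_1\ge\kappa\eta n^{-k/(k+2)}$.

For $k=2$ let $L_1,\dots,L_N$ be the powers of 4 in $[n^{1/8},n^{1/5}]$, so that $N$ is of order $\log n$. Put
$$\nu_i=\frac\eta{NL_i^2},\qquad\epsilon_i=\frac\eta{L_i\sqrt{Nn}} .$$
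For large $n$ we have $L_i\epsilon_i\le\nu_i$. Also $\epsilon_i^2/\nu_i=\eta/n$ and $\sum\gamma_i\ge\kappa\eta\sqrt{N/n}$.

In both cases Lemma 6.2 applies. ∎

**Theorem 6.1.** *Let $f$ be measurable with $m^{-1}\le f\le1$. The rates (a)–(d) in the table of Section 1 are the best rates on the classes listed there, and $\hat\phi_n$ attains each of them.*

*In particular, fix one of these classes and let $\rho_n$ be its rate. For any EB estimates $t_n$ and any positive $\epsilon_n\to0$, the class contains a single prior $G$ with*
$$\limsup_{n\to\infty}\frac{R(t_n,G)-R}{\epsilon_n\rho_n}=\infty .$$
*In case (a) this prior can be taken with a positive continuous density on $[c,d]$. In case (b) it can be taken with compact support and a bounded density.*

**Proof.** Theorem 5.1 shows that $\hat\phi_n$ attains each rate. Conversely, each class contains a space that is hard at that rate: by Lemma 6.3 in case (a), by Lemma 6.4 in case (b), and by Lemma 6.5 in cases (c) and (d). Lemma 6.1 shows that any attainable $r_n$ satisfies $\rho_n=O(r_n)$. Applying it with $r_n=\epsilon_n\rho_n$ gives the remaining assertions. ∎
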